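# Online Submodular Maximization with Few Function Evaluations: From One Value to Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifting method of Chen, Harshaw, Hassani and Karbasi achieves $O(\sqrt T)$ $(1-1/e)$-regret for online submodular maximization under a matroid constraint. It is motivated by the aim of estimating a gradient from a single function evaluation. We determine how far the number of evaluations can be reduced, and at what cost. With $n$ elements, rank $k$ and $q$ evaluations per round, the answer is governed by
$$V=\frac{nk}{2^q}+\frac{n\log (2k)}{q}+k\log\frac nk .$$
For every fixed ratio $0<\alpha<1-1/e$, the minimax $\alpha$-regret is $\Theta(\min\{T,V\})$ once $n/k$ exceeds a constant. At ratio exactly $1-1/e$, an adaptive adversary can force regret $\Omega(\sqrt{VT})$ for $V\le T\le k^2V$, provided $n$ is at least a fixed polynomial in $k$ and $q$. A new lifting method matches this bound for every matroid, up to the square root of a logarithm.

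## 1 Introduction

In online submodular maximization, a player repeatedly selects a feasible set and is rewarded by a submodular function that it has not yet seen. Evaluating this function may require a simulation or a pass over data, so the number of evaluations is a natural measure of cost.

Chen et al. (2018) proposed lifting the problem to the matroid polytope, running Meta-Frank-Wolfe on stochastic gradients, and rounding. They describe their gradient estimate as needing a single function evaluation. It needs a single random set, but its $n$ marginal values take $n+1$ evaluations, and their $O(\sqrt T)$ bound uses $T^{3/2}$ such estimates per round.

This leaves two questions. First, what regret is possible with one evaluation per round, or with $q$ of them? Second, is $\sqrt T$ the right rate for the discrete problem? Lower bounds for linear rewards do not answer the second question, because the factor $1-1/e$ in the benchmark makes their instances easy.

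**Our contributions.** We prove two lower bounds and one matching upper bound.

- In the adversarial setting, the $(1-1/e-\varepsilon)$-regret is $\Omega(\min\{T,\sqrt{VT},V/(\varepsilon+1/k)\})$ for large $n$, including at $\varepsilon=0$. The adversary plants an exact cover and withdraws any part of it that the player is close to identifying.
- In the stochastic setting, the $\alpha$-regret is $\Omega(\min\{T,V\})$ for every fixed $\alpha>0$. This holds even if the player may request any $q$ bits about each function.
- An algorithm using $q$ evaluations has $(1-1/e-\varepsilon)$-regret $O(V\varepsilon^{-1}\log(1/\varepsilon))$ and $(1-1/e)$-regret $O(\sqrt{VT\log(2+T/V)})$. It estimates gradients by binary search on a random chain of sets.

Up to constant factors, each of the first $\log_2 k$ evaluations halves $V$. After that, halving $V$ requires doubling the budget, until $V$ reaches $k\log(n/k)$.

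## 2 Related Work

Streeter and Golovin (2008) introduced the online problem, and Golovin et al. (2014) treated matroids. With polynomially many evaluations, Harvey et al. (2020) obtained $(1-1/e-\varepsilon)$-regret $O(\sqrt{kT\log(n/k)})$ from first-order regret bounds. Our analysis uses a bound of this kind too. It also uses the non-oblivious gradient of Filmus and Ward (2014) and Q. Zhang et al. (2022).

Work on single evaluations has concentrated on the harder bandit model, where the evaluated set must be played. M. Zhang et al. (2019) obtained $O(T^{8/9})$ regret when infeasible plays are allowed, and Wan et al. (2023) obtained $\tilde O(T^{2/3})$ for partition matroids. For cardinality constraints, Pasteris et al. (2024) obtained $\tilde O(\sqrt{nkT})$ on a subclass of rewards, and Nikolaou and Terzi (2026) obtained $O(k\sqrt{nT\log(n/k)})$ in general. At $q=1$, our estimator is a Poisson analogue of the Nikolaou–Terzi estimator, including its inverse-square-root sampling of set sizes. See also Sornwanee (2026). Seldin et al. (2014) studied observation budgets for a single choice among experts.

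The lower bound of Streeter and Golovin (2008) concerns $1$-regret, and that of Tajdini et al. (2024) concerns a greedy benchmark. Hassani et al. (2020) proved a lower bound at ratio $1-1/e$ for continuous problems with noisy gradients. We know of no earlier lower bound on the approximate regret of the discrete problem that is tight in $n$, $k$ and $q$.

Several of our tools come from elsewhere. Planted exact covers underlie the hardness result of Feige (1998), and Simchowitz et al. (2016) used Boolean coverage rewards in bandit lower bounds. Lemma 1 and the proof of Theorem 2 adapt arguments from communication-constrained estimation (Barnes et al., 2020; Acharya et al., 2020). Binary search along chains was used for submodular minimization by Chakrabarty et al. (2017) and Axelrod et al. (2020). Mixing entropy with a logarithmic barrier follows Bubeck et al. (2018).

## 3 Preliminaries

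A function $f:2^{[n]}\to\mathbb R$ is *monotone submodular* if its marginal values $f(S\cup\{i\})-f(S)$ are nonnegative and nonincreasing in $S$. An example is
$$f_B(S)=\mathbf 1[S\cap B\neq\varnothing].$$
Our lower bounds use only functions of this form.

**Assumption 1.** The feasible sets are the independent sets $\mathcal I$ of a known loopless matroid of rank $k\ge1$ on $[n]$. Its base polytope is $\mathcal K$.

**Assumption 2.** Each $f_t:2^{[n]}\to[0,1]$ is monotone submodular.

**Assumption 3.** In round $t$, the player plays $X_t\in\mathcal I$ without seeing $f_t$. It then evaluates $f_t$ on at most $q\ge1$ sets, chosen sequentially and not necessarily independent. It receives no other feedback.

Revealing $f_t(X_t)$ for free amounts to at most one more evaluation, which changes $V$ by a factor of at most two.

In the *stochastic setting*, the $f_t$ are i.i.d. In the *adversarial setting*, $f_t$ may depend on the sets played and evaluated in earlier rounds. The $\alpha$-regret is
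$$\alpha\text{-}\mathcal R_T=\max_{S\in\mathcal I}\ \mathbb E\sum_{t=1}^T\big(\alpha f_t(S)-f_t(X_t)\big).$$
The maximum is outside the expectation. For a sequence fixed in advance, this is the usual expected regret.

Logarithms are natural, and $\mathrm{kl}$ denotes the divergence between Bernoulli distributions. We write
$$V_0=\frac{nk}{2^q}+\frac{n\log(2k)}q,\qquad V=V_0+k\log\frac nk .$$

Let $F(x)$ be the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. We use *swap rounding* (Chekuri et al., 2010). Given $x\in\mathcal K$, and without access to $f$, it produces a random base $X$ with $\mathbb Ef(X)\ge F(x)$ for every submodular $f$.

## 4 Main Results

The lower bounds apply to randomized players with unlimited computation. We have not optimized constants.

### 4.1 Adversarial Online Setting

Divide the elements into $k$ blocks, allow one element per block, and hide one element in each block. The reward is $f_B$, where $B$ contains exactly one hidden element and contains every other element with probability about $(1-\zeta)/k$. The hidden set always earns $1$. A typical feasible set earns $1-1/e-\Omega(\zeta)$.

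Finding a constant fraction of the hidden elements from their bias takes about $V/\zeta^2$ rounds. However, a player could find a few of them much earlier and exploit their correlation with the rest. Our adversary prevents this. It tracks the evidence collected about each element and withdraws the element once that evidence becomes significant.

**Theorem 1 (Proof in Appendix B).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C(kq)^8$, $0\le\varepsilon\le1/2$ and $T\ge1$. There is a partition matroid of rank $k$ on $[n]$ such that every player satisfies, against some adversary,*
$$(1-1/e-\varepsilon)\text{-}\mathcal R_T\ \ge\ c\min\Big\{T,\ \sqrt{VT},\ \frac{V}{\varepsilon+1/k}\Big\}.$$

### 4.2 Stochastic Online Setting

For a bound of order $V$, an i.i.d. sequence suffices, and $n$ need only be a large constant multiple of $k$.

**Theorem 2 (Proof in Appendix C).** *Let $\alpha\in(0,1]$, $n\ge16^{8/\alpha}k$ and $q,T\ge1$. Under the constraint $|X_t|\le k$, every player satisfies*
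$$\alpha\text{-}\mathcal R_T\ge c\,\alpha^5\min\{T,V\}$$
*for some i.i.d. sequence, where $c>0$ is absolute. This remains true if the evaluations are replaced by any $q$-bit function of $f_t$ chosen by the player.*

### 4.3 A Matching Lifting Method

Algorithm 1 builds a random chain of $2^\ell-1$ sets. It uses $\ell$ evaluations to select one link with probability equal to the increase of $f$ across it. Only the elements drawn for that link receive positive credit.

---
**Algorithm 1: Chain Estimator**

**Input:** $f$, $x\in\mathcal K$, budget $\ell\ge1$. Put $M=2^\ell-1$.

1. Draw $\xi,\tau$ independently and uniformly from $(0,1)$.
2. For $j\in[M]$, set $s_j=(j-\xi)/M$, $b_j=s_j^2$ and $h_j=b_j-b_{j-1}$, where $b_0=0$.
3. Draw independent $N_{j,i}\sim\mathrm{Poisson}(h_jx_i)$. Let $R_j=\{i:N_{1,i}+\dots+N_{j,i}\ge1\}$.
4. By binary search, find the least $J$ with $f(R_J)\ge\tau$. If there is none, return $Z=0$.
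5. Return $Z_i=w_J(N_{J,i}-h_Jx_i)$, where $w_j=2s_je^{b_j-1}/(Mh_j)$.

---

Step 4 has $2^\ell$ ordered outcomes, so $\ell$ evaluations suffice. Once the chain has about $k$ links, we spend further evaluations on independent repetitions. Set
$$\ell=\min\{q,\lceil\log_2(k+1)\rceil\},\qquad \nu=\lfloor q/\ell\rfloor,\qquad \beta=\frac{1+k/M}{\nu}.$$
Let $D$ be the Bregman divergence of $\sum_i(x_i\log x_i-\beta\log x_i)$.

---
**Algorithm 2: Lifting with $q$ Evaluations**

**Input:** $\mathcal K$, budget $q$, step size $\eta$.

Set $x_1=\arg\max_{x\in\mathcal K}\sum_i\log x_i$. For $t=1,\dots,T$:

1. Play the swap rounding $X_t$ of $x_t$.
2. Let $\bar Z_t$ be the average of $\nu$ independent runs of Algorithm 1 on $(f_t,x_t,\ell)$.
3. Set $\hat g_{t,i}=x_{t,i}^{-1}\min\{\bar Z_{t,i},\ (x_{t,i}+\beta)/(2\eta)\}$.
4. Set $x_{t+1}=\arg\max_{x\in\mathcal K}\{\eta\langle\hat g_t,x\rangle-D(x,x_t)\}$.

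---

**Theorem 3 (Proof in Appendices D and E).** *Under Assumptions 1–3, for $\varepsilon\in(0,1/2]$ and $\eta=\varepsilon/61$, Algorithm 2 satisfies, against every adversary,*
$$(1-1/e-\varepsilon)\text{-}\mathcal R_T\le\frac{366\,V}{\varepsilon}\log\frac{61}\varepsilon .$$
*With $\varepsilon$ chosen according to $T$, its $(1-1/e)$-regret is $O\big(\sqrt{VT\log(2+T/V)}\big)$.*

Theorems 2 and 3 determine the minimax regret up to constants at every fixed ratio below $1-1/e$. Under the hypothesis of Theorem 1, the minimax $(1-1/e-\varepsilon)$-regret is $\min\{T,\sqrt{VT},V/\varepsilon\}$ up to a logarithm, whenever $\varepsilon\ge1/k$ or $T\le k^2V$.

The bounds also identify the most economical budget. When $n/k$ exceeds a large constant, bringing the average $(1-1/e)$-regret below a small constant takes $\Theta(V)$ rounds, with a total budget of $\Theta(qV)$ evaluations.

| Evaluations per round | Rounds | Total budget |
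|---|---|---|
| $1$ | $\Theta(nk)$ | $\Theta(nk)$ |
| $\lceil\log_2(2k)\rceil$ | $\Theta(n)$ | $\Theta(n\log(2k))$, optimal over $q$ |
| $n+1$ | $\Theta(k\log(n/k))$ | $\Theta(nk\log(n/k))$ |

We remark on three limitations. Step 4 of Algorithm 2 is a Bregman projection, so the algorithm is not projection-free. We do not know whether Theorem 1 holds for oblivious adversaries. Finally, we do not determine the $(1-1/e)$-regret for $T>k^2V$. Some restriction on $T$ is necessary, since Exp3 (Auer et al., 2002) over all bases has $(1-1/e)$-regret bounded independently of $T$.

## Appendix A. Information Lemma

Both lower bounds use the following limit on what $q$ bits reveal about a sparse random set.

**Lemma 1.** *Let $B\subseteq[n]$ have independent coordinates, with $\Pr(i\in B)=p$ for all $i\in W$, where $0<p\le\min\{1/2,2/k\}$. Let $Y$ be a function of $B$ with at most $2^q$ values, and put $\delta_i(y)=\Pr(i\in B\mid Y=y)-p$. Then*
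$$\mathbb E\sum_{i\in W}\delta_i(Y)^2\le\frac{8n}{V_0}.\tag{1}$$
*Moreover, changing the inclusion probability of one $i\in W$ to $p'$ multiplies $\Pr(Y=y)$ by*
$$1+\frac{p'-p}{p(1-p)}\,\delta_i(y).\tag{2}$$

*Proof.* Let $B_i=\mathbf 1[i\in B]$. The likelihood ratio of the changed distribution is $1+(p'-p)(B_i-p)/(p(1-p))$. Conditioning on $Y=y$ gives (2).

The variables $B_i-p$, $i\in W$, are orthogonal and have variance at most $p$. Bessel's inequality applied to $\mathbf 1[Y=y]$ gives $\Pr(Y=y)\sum_i\delta_i(y)^2\le p$. So the left side of (1) is at most $2^qp\le2\cdot2^q/k$.

For a second bound, put $s_u=p+u\delta$. Taylor's formula gives
$$\mathrm{kl}(p+\delta,p)=\delta^2\int_0^1\frac{1-u}{s_u(1-s_u)}\,du .$$
The denominator is at most $1/4$ and at most $p+u$. Hence the integral is at least
$$\max\{2,\log(1/p)-1\}\ge\tfrac23\log(1/p)\ge\tfrac29\log(2k).$$
By independence of the coordinates,
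$$\sum_{i\in W}\mathbb E\,\mathrm{kl}(p+\delta_i(Y),p)=\sum_{i\in W}I(B_i;Y)\le I(B;Y)\le q\log2 .$$
Together, the two bounds give at most $4\min\{2^q/k,\ q/\log(2k)\}\le8n/V_0$. ∎

## Appendix B. Proof of Theorem 1

**Parameters.** Put $\zeta_0=8\varepsilon+1/k$. If $\zeta_0>1/8$, then $V/(\varepsilon+1/k)\le64V$. The claim then follows from Theorem 2, since $1-1/e-\varepsilon\ge1/8$ and a cardinality constraint is a partition matroid. So assume $\zeta_0\le1/8$, which implies $k\ge8$.

Let $a\in(0,1)$ be a small absolute constant, fixed below, and take $C$ large in terms of $a$. Implied constants in this appendix do not depend on $a$.

By making fewer than $k$ elements worthless, we may assume $n=kd$. The matroid has $k$ blocks of size $d$, each of capacity one. The hypothesis on $n$ gives $V\le2V_0$ and $aV_0\ge1$. Also $V_0\le nk$, since $k\ge8$.

Let $\zeta$ be the point of $[\zeta_0,1/8]$ nearest to $\sqrt{aV_0/T}$, and let $T_0=\min\{T,\lfloor aV_0/\zeta^2\rfloor\}$. Then
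$$\zeta T_0=\Omega\Big(a\min\Big\{T,\sqrt{VT},\frac V{\varepsilon+1/k}\Big\}\Big),$$
so it suffices to force regret $\Omega(\zeta T_0)$. Define
$$L_0=k+2k(q+3\log n),\qquad L=qL_0,\qquad N_0=\lceil k^3L/a\rceil .$$
We have $T_0\le nk^3\le n^2$. Moreover, $k^5L^2=O((kq)^7\log^2n)=O(C^{-7/8}n)$, so $d\ge8k^4L^2/a$ for large $C$. Consequently,
$$kN_0L\le\frac d4,\qquad\frac{T_0L}{N_0}\le an,\qquad\frac{T_0L^2}{d}\le an,\qquad\frac{T_0L^2}{d^2}\le a.\tag{3}$$

**The adversary.** Choose a hidden element $\theta_j$ uniformly and independently in each block $j$. Initially every block is *open*, no element is *retired*, and every element has weight $\Lambda_i=1$. An element is *live* if it is unretired and its block is open. The hidden element of an open block will always be live.

The adversary uses the zero function after round $T_0$, or after it *stops*. In any other round there are $m\ge k/2$ open blocks. Let $A$ be the set of their hidden elements, and put
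$$p=\frac{1-\zeta}{m+1-\zeta},\qquad\gamma=\frac1{mp}-1=\frac\zeta{1-\zeta}+\frac1m .$$
Then $1/(2k)\le p\le2/k\le1/4$ and $\gamma\le4\zeta\le1/2$. The reward is $f_B$. Here $B$ consists of one uniformly random element of $A$, together with each live element outside $A$ independently with probability $p$.

Call an evaluated set *small* if it has at most $L_0$ live elements. Let $U$ be the set of live elements in the small sets evaluated this round, so $|U|\le L$.

Let $Q$ be the reference distribution under which every live element belongs to $B$ independently with probability $p$. For live $i$, define
$$\delta_i=Q(i\in B\mid\text{the small sets receive their observed answers})-p,\qquad\varphi_i=\frac{\gamma\,\delta_i}{1-p}.$$
The adversary can compute these from the evaluations it observes. We have $|\varphi_i|\le\gamma$, and $\varphi_i=0$ for $i\notin U$. At the end of the round, the adversary does the following.

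1. It multiplies each live weight $\Lambda_i$ by $1+\varphi_i$. It retires every element whose weight has left $[1/2,2]$, or which has now belonged to $U$ in $N_0$ rounds.
2. It stops if $|U\cap A|\ge2$. We call this a *collision*.
3. Otherwise, it closes every block whose hidden element is retired, or which has more than $d/2$ retired elements. It stops if fewer than $k/2$ blocks remain open.

All weights stay in $[1/4,3]$.

**Reductions.** We bound the regret against $\{\theta_1,\dots,\theta_k\}$ on average over $\theta$. Some fixed $\theta$ then attains the bound. The adversary does not depend on the player's algorithm, so we may assume the player is deterministic. We also tell the player which blocks are open and whether the adversary has stopped. The *history* consists of this information and all answers so far.

Given the history, a round's evaluations form a decision tree with fewer than $2^q$ internal nodes. A fixed set that is not small misses $B$ with probability at most $(1-p)^{L_0-k}\le e^{-q}n^{-3}$. So, except with probability $1/n$, every such evaluation made before the adversary switches to the zero function returns $1$.

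We analyze the game in which these evaluations always return $1$. This changes the regret by at most $2T_0/n$. In this game, let $Y$ be the vector of answers in a round. The event $Y=y$ depends only on $B\cap U(y)$, and $\delta_i$ is the quantity in Lemma 1 under $Q$.

**The posterior stays nearly uniform.** Suppose $|U(y)\cap A|\le1$. Given $\theta$, the coordinates of $B$ in $U(y)$ are independent. At most one has inclusion probability $1/m$, and the others have probability $p$. By (2),
$$\Pr(Y=y\mid\theta,\text{history})=Q(Y=y)\prod_{i\in A}\big(1+\varphi_i(y)\big).\tag{4}$$

Fix a history in which the adversary has not stopped, an open block $j$, and the other hidden elements $\theta_{-j}$. Multiply (4) over the past rounds. As a function of $\theta_j=i$, the likelihood of the history is zero if $i$ is retired, or if $i$ has shared a set $U$ with another hidden element. For all remaining $i$, it is proportional to $\Lambda_i$.

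At least $d/2$ elements of the block are unretired. Each other hidden element has belonged to at most $N_0$ sets $U$, so sharing excludes at most $kN_0L\le d/4$ elements. At least $d/4$ candidates remain, with weights in $[1/4,3]$. Therefore
$$\Pr(\theta_j=i\mid\text{history},\theta_{-j})\le48/d.\tag{5}$$
The same argument gives (5) if we also condition on the current answers and on the absence of a collision, before step 3 is performed.

**Collisions are rare.** Fix $\theta$ and the history. If a collision occurs, consider the evaluation that first brings a second hidden element into $U$. The preceding answers involve at most one hidden element, so their probability is at most $1+\gamma\le3/2$ times their probability under $Q$. Summing over these prefixes bounds the collision probability by $\frac32Q(|U\cap A|\ge2)$.

The law of $U$ under $Q$ does not depend on $\theta$. By (5), a given pair lies in $A$ with probability at most $(48/d)^2$. Averaging over $\theta$, a round therefore has a collision with probability $O(L^2/d^2)$. By (3), the probability of any collision is $O(a)$.

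**Few elements retire.** Let $\Phi=\sum_i(\Lambda_i-1)^2$. Its increment in a round is
$$\sum_{i\in U}\big(2(\Lambda_i-1)\Lambda_i\varphi_i+\Lambda_i^2\varphi_i^2\big),$$
which has absolute value at most $3L$. Under $Q$, each $\varphi_i$ has mean zero. So (1) bounds the expected increment under $Q$ by $O(\zeta^2n/V_0)$.

By (4), the true probability of $y$ equals $Q(Y=y)$ whenever $U(y)\cap A=\varnothing$. By (5), the law of $Y$ given the history is therefore within total variation distance $48L/d$ of its law under $Q$. At the end of the game, (3) gives
$$\mathbb E\Phi=O\Big(\frac{T_0\zeta^2n}{V_0}+\frac{T_0L^2}d\Big)=O(an).$$
Each element retired because of its weight contributes at least $1/4$ to $\Phi$. At most $T_0L/N_0\le an$ elements retire because of repeated use. The expected number of retired elements is thus $O(an)$.

**Few blocks close.** The history and the current answers determine which elements retire. Given these and no collision, each retiring element is hidden with probability at most $48/d$, by (5). Closing a block for the other reason takes more than $d/2$ retirements in that block.

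Hence the expected number of closed blocks is $O(an/d)=O(ak)$. By Markov's inequality, more than $k/2$ blocks close with probability $O(a)$. We now fix $a$ so that the adversary stops with probability at most $1/2$.

**Regret.** Consider a round $t\le T_0$ that begins before the adversary stops. The hidden set earns $1$. The set $X_t$ has at most $m$ live elements, and by (5) it meets $A$ with probability at most $48k/d$. Since
$$(1-p)^m=\Big(1+\frac{1-\zeta}m\Big)^{-m}\ge\frac{1+\zeta}e,$$
the player's expected reward is at most $1-(1+\zeta)/e+48k/d$. The round contributes regret at least
$$\frac\zeta e-\frac{48k}d-\varepsilon\ge\frac\zeta8 .$$
All other rounds contribute zero. The regret in the original game is at least $\zeta T_0/16-2T_0/n\ge\zeta T_0/32$. ∎

## Appendix C. Proof of Theorem 2

Set
$$\rho=\frac\alpha8,\qquad a=\frac{\rho^4}{128},\qquad\mu=\frac kn,\qquad p_1=\frac1{2k},\qquad p_0=\rho p_1,\qquad N=\min\{T,aV\}.$$
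The hypothesis gives $\mu\le16^{-1/\rho}\le\rho/4$.

Draw independent $\theta_i\sim\mathrm{Bernoulli}(\mu)$ and let $A=\{i:\theta_i=1\}$. Each round is independently *active* with probability $N/T$. In an active round the reward is $f_B$, where $B$ contains each $i$ independently with probability $p_{\theta_i}$. In other rounds it is zero. Given $\theta$, the sequence is i.i.d.

We again average over $\theta$ and assume the player is deterministic. After it plays, we tell it whether the round is active.

**The comparator.** The size $|A|$ has mean $k$ and variance at most $k$, so
$$\mathbb E\min\{|A|,k\}=k-\tfrac12\mathbb E\big||A|-k\big|\ge k/2 .$$
A set of $s\le k$ elements of $A$ meets $B$ with probability at least $sp_1-(sp_1)^2/2\ge\frac34sp_1$. So a largest feasible subset of $A$ earns at least $3N/16$ in expectation.

**The player.** Fix $t$ and, for $b\in\{0,1\}$, define
$$u_b=\frac1n\sum_i\Pr(i\in X_t\mid\theta_i=b).$$
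Then $\mathbb E|X_t\cap A|=ku_1$ and $u_0\le\mu/(1-\mu)\le2\mu$. We claim that $u_1\le\rho$.

*Case 1: $V_0\ge V/2$.* Let $P_\theta$ be the law of all observations. When $\theta_i=0$, let $\theta^i$ be $\theta$ with coordinate $i$ changed to $1$.

Fix a history and an active round. Let $P$ and $P'$ be the laws of its $q$-bit feedback under $\theta$ and $\theta^i$. We have $P'\ge\frac{1-p_1}{1-p_0}P\ge P/2$ and $\frac{p_1-p_0}{p_0(1-p_0)}\le1/\rho$. By (2),
$$\mathrm{KL}(P\|P')\le\sum_y\frac{(P(y)-P'(y))^2}{P'(y)}\le\frac2{\rho^2}\,\mathbb E_P\,\delta_i(Y)^2 .$$
The chain rule, (1) and $N\le2aV_0$ now give, for every $\theta$,
$$\sum_{i:\theta_i=0}\mathrm{KL}(P_\theta\|P_{\theta^i})\le\frac{16Nn}{\rho^2V_0}\le\frac{32an}{\rho^2}.$$
Since $\Pr(\theta_i=0)\ge1/2$, the average over $i$ of $\mathbb E[\mathrm{KL}(P_\theta\|P_{\theta^i})\mid\theta_i=0]$ is at most $64a/\rho^2$. Pinsker's and Jensen's inequalities yield
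$$u_1\le u_0+\frac{\sqrt{32a}}\rho\le2\mu+\frac\rho2\le\rho .$$

*Case 2: $k\log(1/\mu)\ge V/2$.* Reveal every $B$ in full. The divergence of the observations given $\theta_i=1$ from those given $\theta_i=0$ is
$$N\,\mathrm{kl}(p_1,p_0)\le Np_1\log(1/\rho)\le a\log(1/\rho)\log(1/\mu).$$
By data processing and joint convexity, this also bounds $\mathrm{kl}(u_1,u_0)$. On the other hand,
$$\mathrm{kl}(u_1,u_0)\ge u_1\log(1/u_0)-\log2\ge u_1\log(1/\mu)-\log4 .$$
Thus $u_1\le a\log(1/\rho)+\log4/\log(1/\mu)\le\rho$.

In both cases, the player earns at most $kp_0+kp_1u_1\le\rho$ per active round in expectation. The average regret is at least $3\alpha N/16-\rho N=\alpha N/16$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 3: The Estimator

Fix $f$. For $x\ge0$, let $R$ contain each $i$ independently with probability $1-e^{-x_i}$, and let $G(x)=\mathbb Ef(R)$. Then
$$\partial_iG(x)=\mathbb E[f(R\cup\{i\})-f(R)]\in[0,1],$$
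and this derivative is nonincreasing in $x$. For $x\in\mathcal K$, monotonicity gives $G(x)\le F(x)$. Define
$$g=\int_0^1e^{z-1}\nabla G(zx)\,dz,\qquad\bar G=\int_0^1e^{z-1}G(zx)\,dz\ge0 .$$

Monotonicity and submodularity give $\langle\nabla G(zx),\mathbf 1_S\rangle\ge f(S)-G(zx)$. Integrating this, and integrating $\frac{d}{dz}G(zx)$ by parts, we obtain
$$\langle g,\mathbf 1_S\rangle\ge(1-1/e)f(S)-\bar G,\qquad\langle g,x\rangle\le G(x)-\bar G.\tag{6}$$
The random set at $zx$ is empty with probability $e^{-zk}$. Hence $\partial_iG(zx)\ge e^{-zk}\partial_iG(0)$, and integration gives
$$\partial_iG(0)\le5kg_i.\tag{7}$$

**Lemma 2.** *The output of Algorithm 1 satisfies*
$$\mathbb EZ_i=x_ig_i,\qquad\mathbb EZ_i^2\le20\Big(1+\frac kM\Big)x_i\Big(g_i+\frac{G(x)}k\Big).$$

*Proof.* Put $\Delta_1=f(R_1)$ and $\Delta_j=f(R_j)-f(R_{j-1})$ for $j\ge2$. Given $\xi$ and the counts, $J=j$ with probability $\Delta_j$.

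For $N\sim\mathrm{Poisson}(\lambda)$ and bounded $\phi$, we have $\mathbb E[N\phi(N)]=\lambda\mathbb E\phi(N+1)$ and $\mathbb E[N(N-1)\phi(N)]=\lambda^2\mathbb E\phi(N+2)$. Therefore
$$\mathbb E[\phi(N)(N-\lambda)]=\lambda\,\mathbb E[\phi(N+1)-\phi(N)],$$
$$\mathbb E[\phi(N)(N-\lambda)^2]=\lambda\,\mathbb E\phi(N+1)+\lambda^2\,\mathbb E[\phi(N+2)-2\phi(N+1)+\phi(N)].$$

Condition on $\xi$, and take $N=N_{j,i}$, $\lambda=h_jx_i$ and $\phi(N)=\mathbb E[\Delta_j\mid N]$. This $\phi$ is nondecreasing and is constant for $N\ge1$, so its second differences are nonpositive. Its expected first difference is $\partial_iG(b_jx)$. It follows that
$$\mathbb E[Z_i\mid\xi]=x_i\sum_jw_jh_j\,\partial_iG(b_jx),$$
$$\mathbb E[Z_i^2\mid\xi]\le x_i\sum_jw_j^2h_j\big(\mathbb E[\Delta_j\mid\xi]+\partial_iG(b_jx)\big).$$

Each $s_j$ is uniform on $((j-1)/M,j/M)$. Averaging the first identity gives
$$\mathbb EZ_i=x_i\int_0^12se^{s^2-1}\partial_iG(s^2x)\,ds=x_ig_i .$$

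For $j\ge2$, we have $h_j=(s_j+s_{j-1})/M\ge s_j/M$. So $w_j\le2$ and $w_j^2h_j\le2w_jh_j\le4/M$. For $j=1$, we have $h_1=s_1^2$, so $w_1^2h_1\le4/M^2$. Also $\sum_j\mathbb E[\Delta_j\mid\xi]=G(b_Mx)\le G(x)$. Therefore
$$\mathbb EZ_i^2\le x_i\Big(\frac{4G(x)}M+2g_i+\frac{4\,\partial_iG(0)}{M^2}\Big),$$
and (7) completes the proof. ∎

## Appendix E. Proof of Theorem 3: The Regret Bound

By monotonicity, it suffices to compete with a base $S$. Put $u=(1-\eta)\mathbf 1_S+\eta x_1$. The barrier keeps all iterates strictly positive.

Fix a round, condition on the past and on $f_t$, and drop the index $t$. Write $G=G(x)$ and $a_i=x_i+\beta$. By Lemma 2 and $g_i\le1$,
$$\mathbb E\bar Z_i^2\le x_i^2g_i^2+20\beta x_i(g_i+G/k)\le20\,a_ix_i(g_i+G/k).\tag{8}$$

**Clipping.** For $b>0$, we have $(z-b)_+\le z^2/(4b)$. With $b=a_i/(2\eta)$, inequality (8) gives
$$g_i-10\eta(g_i+G/k)\le\mathbb E\hat g_i\le g_i .$$
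Using $\sum_iu_i=k$, $g\ge0$ and (6), we obtain
$$\begin{aligned}\mathbb E\langle\hat g,u-x\rangle&\ge(1-11\eta)\langle g,\mathbf 1_S\rangle-10\eta G-\langle g,x\rangle\\&\ge(1-11\eta)(1-1/e)f(S)-(1+10\eta)G.\end{aligned}\tag{9}$$

**Stability.** Let $x'$ be the next iterate. Its optimality condition gives
$$\eta\langle\hat g,u-x\rangle\le D(u,x)-D(u,x')+\big[\eta\langle\hat g,x'-x\rangle-D(x',x)\big].\tag{10}$$

Consider coordinate $i$ of the bracket. Put $v=x_i'/x_i$ and $\sigma=\eta x_i\hat g_i/a_i\le1/2$. As a function of $v$, this coordinate of $D(x',x)$ vanishes at $1$ together with its derivative. Its second derivative is $x_i/v+\beta/v^2\ge a_i\min\{1,v^{-2}\}$. So it is at least $a_i(v-1)^2/2$ for $v\le1$, and at least $a_i(v-1-\log v)$ for $v\ge1$.

The linear term is $a_i\sigma(v-1)$. Maximizing over $v$ bounds the coordinate's contribution by $a_i\sigma^2/2$ if $\sigma\le0$, and by $a_i(-\sigma-\log(1-\sigma))\le a_i\sigma^2$ otherwise. Since $|x_i\hat g_i|\le|\bar Z_i|$, inequalities (8) and (6) bound the expected bracket by
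$$\eta^2\sum_i\frac{\mathbb E\bar Z_i^2}{a_i}\le20\eta^2(\langle g,x\rangle+G)\le40\eta^2G .$$

**Summation.** Sum (10) over the rounds and apply (9). Swap rounding earns at least $F_t(x_t)\ge G_t(x_t)$ in expectation, so
$$(1-11\eta)(1-1/e)\,\mathbb E\sum_tf_t(S)\le(1+50\eta)\,\mathbb E\sum_tf_t(X_t)+\frac{D(u,x_1)}\eta .$$
Since $(1-11\eta)/(1+50\eta)\ge1-61\eta=1-\varepsilon$, the $(1-1/e-\varepsilon)$-regret against $S$ is at most $D(u,x_1)/\eta$.

**Initial divergence.** The optimality of $x_1$ gives $\sum_iu_i/x_{1,i}\le n$. Also $\eta x_{1,i}\le u_i\le1$. The barrier part of $D(u,x_1)$ is therefore at most $\beta n\log(1/\eta)$. By Jensen's inequality, the entropy part is
$$\sum_iu_i\log\frac{u_i}{x_{1,i}}\le k\log\Big(\frac1k\sum_i\frac{u_i}{x_{1,i}}\Big)\le k\log\frac nk .$$

It remains to bound $\beta$. If $\ell=q$, then $2^q\le2k$ and $M\ge2^{q-1}$, so $\beta\le4k/2^q$. Otherwise $M\ge k$, $\nu\ge q/(2\ell)$ and $\ell\le\log_2(2k)$, so $\beta\le6\log(2k)/q$. In both cases $\beta n\le6V_0$. Hence $D(u,x_1)\le6V\log(1/\eta)$, which proves the first claim.

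The $(1-1/e)$-regret is larger by at most $\varepsilon T$. Take $\varepsilon=\sqrt{V\log(2+T/V)/T}$ if this is at most $1/2$, and use the trivial bound $T$ otherwise. This proves the second claim. ∎
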